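\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sumR}{\sum\nolimits^{\mathrm{rec}}}
\newcommand{\sumE}{\sum\nolimits^{\mathrm{era}}}
\allowdisplaybreaks

\title{No finite LP formulation for secrecy over erasure networks\\ with feedback, two paths and two wiretapped edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The secret message capacity of erasure networks with public feedback is known for a few topologies, each time as the value of a finite linear program (LP). We show that this pattern fails once the eavesdropper taps two or more edges. Take any directed acyclic network with two distinct source--destination paths, deterministic relays and a fixed packet alphabet. Its capacity, as a function of the erasure probabilities, is not given by a finite LP, by a single-letter formula with bounded alphabets, or by any other expression definable in an o-minimal structure. The cause is a new coding gain: a packet should be rerouted according to how often it has failed. We describe such rerouting by an infinite LP, and prove that its value is the exact capacity under linear coding of any number of parallel channels, all wiretapped. For two channels, one of which the eavesdropper hears perfectly, we prove that nonlinear codes have the same staircase of gains when erasures on the other channel become rare.
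\end{abstract}

\section{Introduction}

Alice must deliver a message to Bob across a directed acyclic network of packet erasure channels. Every receiver acknowledges every packet in public. An eavesdropper, Eve, listens to $k$ edges, suffers her own independent erasures there, and hears all acknowledgements. Only Alice has private randomness. The problem is to find the largest rate at which the message can be kept from Eve.

Papadopoulos, Czap and Fragouli \cite{source} gave linear programs (LPs) that achieve good rates on arbitrary networks. Their LPs are not always optimal. However, the exact results for a single channel \cite{single}, for parallel edges and the triangle with one wiretapped edge \cite{three}, and for lines \cite{line} all have the same form: a finite LP whose coefficients are rational functions of the erasure probabilities. This suggests that a sufficiently rich LP gives the capacity of every topology.

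We prove that \emph{for $k\ge2$ there is no such LP on any topology with two distinct paths from Alice to Bob} (Theorem~\ref{thm:main}). The result holds for all codes and every fixed packet alphabet. It also excludes closed forms built from arithmetic, $\exp$ and $\log$, and single-letter formulas with bounded alphabets. When Eve taps every edge, the line networks solved in \cite{line} are therefore the only topologies with a finite LP, apart from edges that lie on no path from Alice to Bob.

The obstruction comes from a better scheme. Eve never reports what she hears, but the acknowledgements show how many chances she has had. A packet that has failed many times is probably known to her, so little is lost by moving it to a less secure channel. The resulting LP has variables for every level of exposure. We prove that its value is the capacity under linear coding of every network of parallel, fully wiretapped channels (Theorem~\ref{thm:linear}).

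Two channels already show the effect. Let the first have erasure probability $\delta$ for Bob and $\eps\in(0,1)$ for Eve. Let the second deliver $\alpha$ packets per slot and be heard perfectly by Eve. Under linear coding the capacity is a polygon in $\alpha$ with infinitely many corners. For the unrestricted capacity $C(\delta,\eps,\alpha)$ we prove (Theorem~\ref{thm:all}) that
\begin{equation}\label{eq:floor}
\lim_{\delta\to0}\frac{C(\delta,\eps,\delta^x)-C(\delta,\eps,0)}{\delta^x}=\eps\bigl(1-\eps^{\lfloor x\rfloor}\bigr)
\qquad\text{for every non-integer }x>1 .
\end{equation}
No finite formula can produce this infinite staircase. The main difficulty is the converse for nonlinear codes, where ``the number of times a packet was sent'' has no meaning. We recover it with an approximate form of common information (Lemma~\ref{lem:aci}).

Our negative result does not cover $k=1$, and it does not rule out approximation by finite LPs. We also leave open whether linear codes are exactly optimal at fixed erasure probabilities.

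Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:algo} gives the scheme and the theorems, and Section~\ref{sec:eval} works out an example. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

For lossless networks with unit capacities, secure network coding is optimal \cite{cai}. With unequal capacities or restricted wiretap sets the problem is NP-hard \cite{cui}, and variants of it are as hard as general network coding \cite{chan,huang}. These results encode hard instances in growing networks. Our obstruction is already present with two nodes and two edges.

For erasure channels with feedback, Czap et al.\ \cite{single} introduced the two-phase scheme: create a key, then send the encrypted message by automatic repeat request (ARQ), spending key only on what Eve overhears. It was extended to networks of identical channels in \cite{allerton}, to small topologies in \cite{three}, to lines in \cite{line}, and to arbitrary networks in \cite{source}. We keep its key generation and encryption. What we add is that the route of a packet depends on its history of failures.

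Agarwal \cite{agarwal} used undecidability to exclude finite-letter formulas for a class of channels with memory. O-minimality was applied to a one-bit MIMO channel in \cite{mimo}, where the capacity is itself definable.

Our proofs borrow several ideas. The linear converse uses the filtration of Harder and Narasimhan \cite{hn}, and the fact that the intersection of two subspaces is their common information \cite{hammer}. General random variables have no such common part \cite{gk}. Our substitute uses conditionally independent copies, as in \cite{zy}, and a multi-sample variational bound of the kind studied in \cite{poole}.

\section{System Model and Notation}\label{sec:model}

We use the model of \cite{source}. The network $G=(\mathcal V,\mathcal E)$ is a directed acyclic graph, possibly with parallel edges, with source $s$ and destination $d$. In each of $n$ slots, every edge carries one packet from a fixed alphabet $\X=\mathbb F_q^L$. Rates and entropies are measured in packets. On edge $g$ the packet is erased for the receiver with probability $\delta_g$, and for Eve with probability $\eps_g$ (written $\delta_{gE}$ in \cite{source}). All erasures are independent. After each slot, everyone learns which legitimate receivers had an erasure.

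Alice holds $U=(W,\Theta)$, where $W$ is a uniform message and $\Theta$ is independent private randomness. Her packets are functions of $U$ and the past feedback. The packets of any other node are functions of its past receptions and the past feedback.

\textbf{Definition.} A rate $R$ is \emph{achievable} if there are codes with $H(W)/n\to R$ for which two quantities tend to zero: Bob's error probability, and, for every set of at most $k$ edges, the mutual information between $W$ and Eve's view. Her view consists of her outputs on these edges and all the feedback. The supremum of achievable rates is $C_{SM}$. A code is \emph{linear} if $U$ is a uniform vector over $\mathbb F_q$ and, for each feedback history, every packet is an $\mathbb F_q$-linear function of $U$. The \emph{linear capacity} is the supremum over linear codes.

\paragraph*{Finite formulas}
An expansion of the real field is \emph{o-minimal} if every subset of $\mathbb R$ that is first-order definable in it, with real constants, is a finite union of points and intervals. We use two published facts.
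\begin{itemize}
\item The structure $\mathbb R_{\exp}=(\mathbb R,+,\times,<,\exp)$ is o-minimal \cite{wilkie}.
\item If $D\subseteq\mathbb R^2$ is definable in an o-minimal structure, then the number of connected components of the section $\{y:(x,y)\in D\}$ is bounded independently of $x$ \cite[Ch.~3]{dries}.
\end{itemize}
The value of a finite LP is definable in $\mathbb R_{\exp}$ whenever its coefficients are built from the parameters by arithmetic, $\exp$, $\log$ and case distinctions. So is any maximum or minimum of an entropy expression over distributions on fixed finite alphabets, under polynomial or entropy constraints.

\paragraph*{The two-channel network}
This network has two parallel edges from $s$ to $d$, both wiretapped, with
\[
(\delta_1,\eps_1)=(\delta,\eps)\in(0,1)^2,\qquad(\delta_2,\eps_2)=(1-\alpha,0).
\]
We write $C(\delta,\eps,\alpha)$ for its capacity, and set
\[
\kappa=(1-\delta)\eps,\qquad \gamma=\frac{\kappa}{1-\delta\eps},\qquad
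\theta=\eps-\gamma=\frac{\delta\eps(1-\eps)}{1-\delta\eps},\qquad C_0=\frac{\kappa}{1+\theta}.
\]
Here $\kappa$ is the secret key capacity of channel 1 \cite{maurer}, and $C_0=C(\delta,\eps,0)$ is its secret message capacity \cite{single}.

\section{Rerouting Algorithm}\label{sec:algo}

\paragraph*{Broad approach}
Let Alice and Bob be joined by $m$ parallel channels, all wiretapped, with every $\delta_g<1$. Alice first sends random packets to create a key, and encrypts the message with it. She then repeats each encrypted packet until Bob receives it, but she may change channel after every failure. Her choice depends on the \emph{freshness} of the packet, the probability that Eve has missed all its copies so far. A new packet has freshness $1$, and an attempt on channel $g$ multiplies the freshness by $\eps_g$.

\subsection{Scheme Description and LP}

Let $\mathcal F$ be the set of all finite products of the $\eps_g$, including the empty product $1$. The variable $k_g$ is the fraction of slots in which channel $g$ carries a new random packet. For $\lambda\in\mathcal F$, the variable $y_{g,\lambda}$ is the fraction in which it carries an encrypted packet of freshness $\lambda$.

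\medskip
\noindent\textbf{Rerouting LP.} Maximize $R$ over $R,k_g,y_{g,\lambda}\ge0$, subject to
\begin{align}
\sum_g y_{g,\lambda}&=R\,\mathbf 1\{\lambda=1\}+\sum_{g,\lambda':\ \lambda'\eps_g=\lambda}\delta_g\,y_{g,\lambda'} &&\text{for all }\lambda\in\mathcal F,\label{eq:flow}\\
k_g+\sum_\lambda y_{g,\lambda}&\le1&&\text{for all }g,\label{eq:time}\\
R&\le\sum_g(1-\delta_g)\eps_g\Bigl(k_g+\sum_\lambda\lambda\,y_{g,\lambda}\Bigr).\label{eq:sec}
\end{align}

\paragraph*{Flow and time-sharing constraints}
By \eqref{eq:flow}, packets enter with freshness $1$ and each failed packet is sent again. By \eqref{eq:time}, no channel is overloaded.

\paragraph*{Security constraint}
The right side of \eqref{eq:sec} is the rate of packets, random or encrypted, that Bob receives and Eve never hears. The message rate may not exceed it.

\subsection{Discussion}

\paragraph*{Why reroute}
A slot on channel $g$ adds $(1-\delta_g)\eps_g\lambda$ to the right side of \eqref{eq:sec}. Under plain ARQ, a secure channel spends many slots on packets with small $\lambda$. Handing these packets to a leakier channel frees the slots for fresher ones.

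\paragraph*{Why the LP is infinite}
If the leaky channel has little capacity, it should be reserved for the packets that have failed most often. As its capacity shrinks, the best threshold on the number of failures passes through every positive integer.

\subsection{Analysis}

\paragraph*{Optimality among linear codes}
No linear mixing of packets improves on rerouting.

\begin{theorem}\label{thm:linear}
For any number of parallel channels, all wiretapped, with $\delta_g\in[0,1)$ and $\eps_g\in[0,1]$, the linear capacity equals the value of the rerouting LP.
\end{theorem}

\begin{corollary}\label{cor:two}
The linear capacity of the two-channel network is
\[
R^*(\alpha)=\inf_{j\ge0}\ell_j(\alpha),\qquad
\ell_j(\alpha)=\frac{\kappa+\eps(1-\eps^j)\alpha}{1+\theta\,(1-(\delta\eps)^j)} .
\]
It has infinitely many linear pieces. Its corners $(\alpha_j,R_j)$, $j\ge1$, are achieved by rerouting after $j$ failures:
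\[
R_j=\frac{\kappa}{1+\eps(1-\delta^j)-\gamma(1-(\delta\eps)^j)},\qquad\alpha_j=\delta^jR_j .
\]
On $[\alpha_{j+1},\alpha_j]$ we have $R^*=\ell_j$, and for $\alpha\ge\alpha_1=\delta\kappa$ we have $R^*=\kappa$.
\end{corollary}

\paragraph*{Arbitrary codes}
For small $\delta$, every piece of this polygon is visible in the unrestricted capacity.

\begin{theorem}\label{thm:all}
For every integer $j\ge1$ and every $\eta>0$ there is a constant $c=c(j,\eta,|\X|)$ such that, whenever $\delta\le1/2$,
\begin{equation}\label{eq:sandwich}
R^*(\alpha)\le C(\delta,\eps,\alpha)\le C_0+\frac{\theta\alpha+(1+\eta)\gamma(1-\eps^j)\alpha+c\,\delta^{j+1}\ln^{j-1}(1/\delta)}{1+\theta}.
\end{equation}
Consequently \eqref{eq:floor} holds for every $\eps\in(0,1)$ and every fixed packet alphabet.
\end{theorem}

\subsection{Extension to Arbitrary Networks}

The two-channel network can be embedded in any topology that offers a choice of route. The two paths below need not be disjoint.

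\begin{theorem}\label{thm:main}
Let $G$ contain two distinct $s$--$d$ paths. Fix the packet alphabet and any $k\ge2$. Then $C_{SM}$, as a function of $(\delta_g,\eps_g)_{g\in\mathcal E}$ on the open cube $(0,1)^{2|\mathcal E|}$, is not definable in any o-minimal expansion of the real field. In particular, it is not given by any of the finite LPs or entropy formulas described in Section~\ref{sec:model}.
\end{theorem}

The hypothesis on $G$ cannot be dropped. For a single path with all edges wiretapped, \cite[Theorem~7]{line} expresses $C_{SM}$ as a finite LP with rational coefficients in the erasure probabilities.

\section{Evaluation}\label{sec:eval}

We compare rerouting on the two-channel network with \emph{fixed routes}, where each encrypted packet stays on the channel it started on. Restricting the LP in this way gives the rate $(\kappa+\theta\alpha)/(1+\theta)$ for $\alpha\le\kappa$. For $\delta=\eps=1/2$ the rates are as follows.

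\begin{center}
\begin{tabular}{l|ccccc}
failures before rerouting & $\infty$ & 4 & 3 & 2 & 1\\\hline
rate $\alpha$ of channel 2 & $0$ & $4/291$ & $2/71$ & $1/17$ & $1/8$\\
rate with rerouting & 0.2143 & 0.2199 & 0.2254 & 0.2353 & 0.2500\\
rate with fixed routes & 0.2143 & 0.2162 & 0.2183 & 0.2227 & 0.2321
\end{tabular}
\end{center}

\noindent$\bullet$ \emph{Rerouting reaches the key capacity sooner.} No code exceeds the rate $\kappa$. Rerouting attains it at $\alpha=\delta\kappa$, while fixed routes need $\alpha=\kappa$.

\noindent$\bullet$ \emph{A weak second channel is worth more.} The slope at $\alpha=0$ is $\eps/(1+\theta)$ with rerouting and $\theta/(1+\theta)$ without it. The ratio is $3$ in this example, and it is unbounded as $\delta\to0$.

\begin{thebibliography}{99}
\bibitem{source} A. Papadopoulos, L. Czap and C. Fragouli, ``LP formulations for secrecy over erasure networks with feedback,'' arXiv:1504.06593, 2015.
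\bibitem{single} L. Czap, V. M. Prabhakaran, C. Fragouli and S. Diggavi, ``Secret message capacity of erasure broadcast channels with feedback,'' \emph{IEEE Information Theory Workshop}, 2011.
\bibitem{three} L. Czap, V. M. Prabhakaran, C. Fragouli and S. Diggavi, ``An LP characterization of the secret-message capacity of three erasure networks with feedback,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{line} A. Papadopoulos, L. Czap and C. Fragouli, ``Secret message capacity of a line network,'' arXiv:1407.1922, 2014.
\bibitem{cai} N. Cai and R. W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{cui} T. Cui, T. Ho and J. Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' arXiv:0911.0467.
\bibitem{chan} T. Chan and A. Grant, ``Mission impossible: Computing the network coding capacity region,'' arXiv:0802.0030.
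\bibitem{huang} W. Huang, T. Ho, M. Langberg and J. Kliewer, ``On secure network coding with uniform wiretap sets,'' arXiv:1208.4390.
\bibitem{allerton} L. Czap, C. Fragouli, V. M. Prabhakaran and S. Diggavi, ``Secure network coding with erasures and feedback,'' \emph{Allerton Conference}, 2013.
\bibitem{agarwal} M. Agarwal, ``Non-existence of a certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels,'' arXiv:1804.05977.
\bibitem{mimo} ``The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power,'' arXiv:2612.27133, 2026.
\bibitem{hn} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, 1975.
\bibitem{hammer} D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, 2000.
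\bibitem{gk} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, 1973.
\bibitem{zy} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, 1998.
\bibitem{poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker, ``On variational bounds of mutual information,'' \emph{ICML}, 2019.
\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, 1996.
\bibitem{dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{maurer} U. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, 1993.
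\bibitem{ow} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, 1984.
\end{thebibliography}

\section{Appendix}

Parts A and B prove Theorem~\ref{thm:linear}, and Part C proves Corollary~\ref{cor:two}. Parts D and E prove Theorem~\ref{thm:all}, and Part F proves Theorem~\ref{thm:main}.

\subsection{Achievability of the rerouting LP}

Take a feasible solution with $R>0$. Multiply $R$ and all $y_{g,\lambda}$ by a factor slightly below $1$, and give the freed slots to the $k_g$. This does not decrease the right side of \eqref{eq:sec}. Then scale all variables down slightly. After these two adjustments, \eqref{eq:time} and \eqref{eq:sec} are strict.

A packet of freshness $\lambda$ chooses channel $g$ with probability proportional to $y_{g,\lambda}$. The expected number of its attempts on $g$ at freshness $\lambda$ is $y_{g,\lambda}/R$. Indeed, once these probabilities are fixed, \eqref{eq:flow} has a unique summable solution because $\max_g\delta_g<1$. Hence Eve misses all copies of the packet with probability
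\[
\sigma=\frac1R\sum_{g,\lambda}(1-\delta_g)\eps_g\lambda\, y_{g,\lambda},
\]
and \eqref{eq:sec} reads $R(1-\sigma)<\sum_g(1-\delta_g)\eps_gk_g$. A packet that has failed $J$ times is finished by ARQ on channel 1. For $J$ large, this change preserves the strict inequalities.

Divide time into blocks of $n$ slots and the message into batches of $\lfloor nR\rfloor$ packets. For batch $b$, Alice sends $\lfloor nk_g\rfloor$ new uniform packets on each channel $g$ in block $b$. Let $\Theta_b$ list these packets, with zeros where Bob had an erasure. She encrypts the batch $W_b$ as $W_b+\mathbf A\Theta_b$, where $\mathbf A$ is a uniformly random matrix over $\mathbb F_q$. The $l$th attempts for the batch take place in block $b+l$, and its final ARQ in block $b+J+1$. With a large fixed number of batches, the $J+1$ extra blocks cost an arbitrarily small rate.

Let $\mathcal I$ index the encrypted packets of the batch that Eve hears. Let $\mathcal J$ index its random packets that Bob receives and Eve misses. By Chernoff bounds, outside an event of exponentially small probability, no block overflows and $|\mathcal J|-|\mathcal I|$ grows linearly in $n$. Bob then decodes. The submatrix $\mathbf A_{\mathcal I,\mathcal J}$ has full row rank except with probability at most $q^{|\mathcal I|-|\mathcal J|}$. When it does, Eve's encrypted packets are uniform given $W_b$ and her random packets. Given the erasure patterns, the batches are independent.

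The leakage is therefore at most $O(n)$ times an exponentially small probability, even if Eve knows $\mathbf A$ and all routing choices. Fixing these by averaging gives a linear code. \hfill$\blacksquare$

\subsection{Converse for linear codes}

We identify a linear function of $U$ with the space of linear forms that it determines. Entropy is then dimension, normalized by $L$.

\begin{lemma}\label{lem:sample}
Let $S_1,S_2,\dots$ be finitely many subspaces of a space $\mathcal U$. Reveal each $S_i$ independently with probability $1-e^{-w_i}$, where $0\le w_i<\infty$, and let $Z$ be the span of those revealed. Then
\[
\E\dim(\mathcal U/Z)\le\int_0^\infty e^{-z}\Delta(z)\,dz,\qquad
\Delta(z)=\max_{F\subseteq\mathcal U}\Bigl[zH(\mathcal U|F)-\sum_iw_iH(S_i|F)\Bigr],
\]
where $F$ ranges over subspaces.
\end{lemma}

\begin{IEEEproof}
Put $\deg F=\sum_iw_i\dim(S_i\cap F)$, so that $\sum_iw_iH(S_i|F)=\deg\mathcal U-\deg F$. Start with $F_0=0$. Until $\mathcal U$ is reached, choose $F_l\supsetneq F_{l-1}$ to maximize
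\[
x_l=(\deg F_l-\deg F_{l-1})/d_l,\qquad d_l=\dim(F_l/F_{l-1}).
\]
Maximality gives $x_1\ge x_2\ge\dots\ge0$. It also gives $\deg F_l-\deg F\ge x_l\dim(F_l/F)$ whenever $F_{l-1}\subseteq F\subseteq F_l$.

Reveal $S_i$ when an independent Poisson clock of rate $w_i$ rings, during the time interval $[0,1]$. Let $F(t)$ be spanned by $F_{l-1}$ and the spaces $S_i\cap F_l$ revealed by time $t$. A ring of clock $i$ raises $\dim F(t)$ by $\dim(S_i\cap F_l)-\dim(S_i\cap F(t))$. So $\dim(F_l/F(t))$ decreases at expected rate
\[
\deg F_l-\deg F(t)\ge x_l\dim(F_l/F(t)).
\]
Hence $\E\dim(F_l/F(1))\le e^{-x_l}d_l$, and the chain rule gives $\E\dim(\mathcal U/Z)\le\sum_le^{-x_l}d_l$.

Taking for $F$ the last $F_l$ with $x_l\ge z$, or $0$ if there is none, shows that $\Delta(z)\ge\sum_l(z-x_l)^+d_l$. Finally, $\int_0^\infty e^{-z}(z-x)^+dz=e^{-x}$.
\end{IEEEproof}

\paragraph*{Exposure levels}
Consider a reliable and secure sequence of linear codes with $H(W)=nR$. List the transmissions $X_1,\dots,X_{mn}$ in order of slots. Let $Y^i$ be what Bob receives from the first $i$ of them, and let $Y=Y^{mn}$. Give a transmission on channel $g$ the weight $w_g=-\ln\eps_g$, and write $w_i$ for the weight of $X_i$. For now assume that all $\eps_g>0$.

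Fix Bob's erasure pattern. For real $x$, let $V_0(x)=W$ if $x\le0$ and $V_0(x)=0$ if $x>0$. Put
\[
V_i(x)=\begin{cases}V_{i-1}(x)+X_i&\text{if Bob receives }X_i,\\
V_{i-1}(x)+\bigl(X_i\cap V_{i-1}(x-w_i)\bigr)&\text{otherwise.}\end{cases}
\]
By induction, $V_i(x)$ is a nonincreasing, left-continuous step function of $x$, whose steps lie at sums of weights. It contains $Y^i$, and it equals $W+Y^i$ for $x\le0$.

Let $h_i(x)=H(X_i|V_{i-1}(x))$. This function is nondecreasing, is at most $1$, and depends only on the pattern before transmission $i$. Averaging over patterns, define
\[
k_g=\frac1n\sum_{i\text{ on }g}\E\,h_i(0),\qquad
y_{g,e^{-x}}=\frac1n\sum_{i\text{ on }g}\E\,[h_i(x+)-h_i(x)]\qquad(x\ge0).
\]
These variables satisfy \eqref{eq:time}.

\paragraph*{Flow constraint}
The function $x\mapsto H(V_i(0)|V_i(x))$ starts as $nR\,\mathbf 1\{x>0\}$. At step $i$ it decreases by $h_i(x)-h_i(0)$ if $X_i$ is received, and by $h_i(x)-h_i(x-w_i)$ otherwise. Take its jump at each $x$ and average over patterns. We obtain \eqref{eq:flow} with a nonnegative leftover term added on the left side, namely the final expected jump divided by $n$. The leftover terms sum to at most $\E H(W|Y)/n$, which is $o(1)$ by Fano's inequality.

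\paragraph*{Security constraint}
Fix the pattern again and let $\mathcal U=W+Y$. Let $S_i=X_i$ if $X_i$ is received, and $S_i=X_i\cap V_{i-1}(0)$ otherwise. Then $S_i\subseteq\mathcal U$. For a subspace $F\subseteq\mathcal U$, put $f_i(x)=H(S_i|V_{i-1}(x),F)$ for $x>0$, and $f_i(x)=0$ for $x\le0$. For $x>0$ we have
\[
H(V_i(x)|V_{i-1}(x),F)\le f_i(x)-f_i(x-w_i)+\mathbf 1\{X_i\text{ received},\ x>w_i\}\,h_i(x-w_i).
\]
For a received packet, the left side is $f_i(x)$, and $f_i\le h_i$. For an erased packet, the added space is a function both of $S_i$ and of $V_{i-1}(x-w_i)$. Its conditional entropy is thus at most their conditional mutual information, which is $f_i(x)-f_i(x-w_i)$.

Now sum over $i$, use $H(\mathcal U|V_{mn}(x))\le H(W|Y)$, and integrate over $x\in(0,z]$. Since $\int_0^z[f_i(x)-f_i(x-w_i)]\,dx\le w_iH(S_i|F)$, we get
\[
\Delta(z)\le\int_0^z\Bigl[H(W|Y)+\sum_{i\text{ received}}\mathbf 1\{x>w_i\}\,h_i(x-w_i)\Bigr]dx .
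\]
Eve learns $S_i$ whenever she hears $X_i$. By Lemma~\ref{lem:sample}, her expected equivocation about $\mathcal U$, and hence about $W$, is at most
\[
H(W|Y)+\sum_{i\text{ received}}e^{-w_i}\int_0^\infty e^{-x}h_i(x)\,dx .
\]
The integral equals $h_i(0)+\sum_xe^{-x}[h_i(x+)-h_i(x)]$. Averaging over Bob's pattern gives \eqref{eq:sec} up to $o(1)$.

If some $\eps_g=0$, give those channels a finite weight $w^*$ that exceeds both $n$ and the total weight of all transmissions on the other channels. This only weakens Eve. Assign freshness $0$ to all levels $x\ge w^*$. The same constraints follow, with a further error of $O(e^{-n})$ in \eqref{eq:sec}.

Finally, route the leftover flow by ARQ on channel 1. This restores \eqref{eq:flow}, adds $o(1)$ to \eqref{eq:time}, and does not decrease the right side of \eqref{eq:sec}. The two adjustments of Part A then give a feasible solution of value $R-o(1)$. \hfill$\blacksquare$

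\subsection{Solving the LP for two channels}

Let $t=\sum_\lambda y_{1,\lambda}$. From \eqref{eq:flow} we have $y_{1,\eps^l}\le\delta^lR$ for $l\ge0$. Summing \eqref{eq:flow} over $\lambda$ gives $R\le(1-\delta)t+\alpha$. Also $k_1\le1-t$. So for every $j\ge0$, constraint \eqref{eq:sec} implies
\begin{align*}
R&\le\kappa\Bigl(1-t+\eps^jt+\sum_{l<j}(\eps^l-\eps^j)\delta^lR\Bigr)\\
&\le\kappa-\eps(1-\eps^j)(R-\alpha)+\bigl[\gamma(1-(\delta\eps)^j)-\eps^{j+1}(1-\delta^j)\bigr]R .
\end{align*}
This rearranges to $R\le\ell_j(\alpha)$.

Conversely, let each packet make up to $j\ge1$ attempts on channel 1 and then move to channel 2. Take $k_1=1-t$, $\alpha=\delta^jR$, and equality in \eqref{eq:sec}. This gives the point $(\alpha_j,R_j)$. At this point the bounds above with indices $j-1$ and $j$ are both tight.

The denominator of $R_j$ increases by $(1-\delta)\delta^j\eps(1-\eps^j)$ when $j$ increases by one. So $\alpha_j$ decreases strictly to $0$. By convexity, $\ell_j$ is attained on $[\alpha_{j+1},\alpha_j]$, and $\ell_0=\kappa$ is attained for $\alpha\ge\alpha_1$. At $\alpha=0$, plain ARQ attains $C_0=\lim_j\ell_j(0)$. The lines $\ell_j$ are distinct, since their values at $0$ are. \hfill$\blacksquare$

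\subsection{Approximate common information}

Part B relied on the intersection $M=X\cap V$. It has entropy $I(X;V)$ and satisfies $I(X;F)\le I(X;F|V)+I(M;F)$ for every $F$. The next lemma nearly preserves the second property for arbitrary random variables, at a controlled cost in the first. In this part, information is measured in nats.

\begin{lemma}\label{lem:aci}
For every $\eta>0$ there is an integer $K$ with the following property. Let $X\in\X$ and $V$ be finite-valued random variables. Then a finite-valued $M$ can be generated from $(X,V)$ with fresh randomness so that:
\begin{enumerate}
\item[(a)] $I(X,V;M)\le\bigl(K+6\ln(|\X|/\tau)\bigr)I(X;V)+\tau$ for every $\tau\in(0,1]$;
\item[(b)] $I(X;F)\le(1+\eta)\bigl[I(X;F|V)+I(M;F)\bigr]$ for every finite-valued $F$ that is independent of $M$ given $(X,V)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose $t\in(0,1)$ with $t^2-(1-t)\ge1/(1+\eta)$, and set
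\[
\Gamma=\exp\bigl(1+3/(1-t)^2\bigr),\qquad\beta=\Gamma/(1-t),\qquad K=\lceil\beta^4/(1-t)\rceil .
\]
Let $p$ be the law of $X$, which we restrict to its support, and let $\pi_V$ be the law of $X$ given $V$. Put $N=X$ if $\pi_V(X)>2p(X)$, and $N=*$ otherwise. Given $(X,V)$, draw $X'_1,\dots,X'_K$ independently from $\pi_V$. We take $M=(N,X'_1,\dots,X'_K)$.

For any law $Q$, write $D(Q\|p)$ as the sum of the nonnegative terms $Q(x)\ln\frac{Q(x)}{p(x)}-Q(x)+p(x)$. This shows that, for $a>1$,
\begin{equation}\label{eq:tail}
D(Q\|p)\ge(\ln a-1+1/a)\;Q\{x:Q(x)>a\,p(x)\}.
\end{equation}

\emph{Proof of (a).} The samples are independent given $V$, so $I(X,V;X'_1,\dots,X'_K)\le K\,I(X;V)$. By \eqref{eq:tail} with $Q=\pi_V$ and $a=2$, we have $\Pr\{N\ne*\}\le6I(X;V)$. Compare the law of $N$ with the law proportional to $1$ on $*$ and to $\tau/|\X|$ on each symbol. This gives $H(N)\le\ln(1+\tau)+\Pr\{N\ne*\}\ln(|\X|/\tau)$. Adding the two bounds proves (a).

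\emph{Proof of (b).} Fix a value $f$ of $F$. Let $Q$ be the law of $X$ given $F=f$, let $\rho=Q/p$, and let $\mathcal L=\{x:\rho(x)>\Gamma\}$. Define
\[
\xi(x)=t\min(\rho(x),\Gamma)+1-t,\qquad u(x)=\max(\rho(x)/\Gamma,1),\qquad u(*)=1 .
\]
Then $1-t\le\xi\le\Gamma$ and $\E_p\xi\le1$. Let $\bar\xi=\frac1K\sum_l\xi(X'_l)$ and $\psi(V)=\E_{\pi_V}\xi^t\ge1-t$. We use the test functions
\[
T_1=\frac{\xi(X)^t}{\psi(V)}\cdot\frac{u(X)}{u(N)},\qquad T_2=\bar\xi^{\,t}\,u(N),
\]
in the variational inequality $\E_\mu\ln T\le D(\mu\|\mu')+\E_{\mu'}T-1$.

For $T_1$, let $\mu$ be the law of $(X,V)$ given $f$. Let $\mu'$ have the same marginal on $V$, but with $X\sim\pi_V$. Call their divergence $D_1$. The factor $u(X)/u(N)$ differs from $1$ only if $X\in\mathcal L$ and $\pi_V(X)\le2p(X)$, and then $T_1\le\rho(X)/(1-t)$. So $\E_{\mu'}T_1\le1+2Q(\mathcal L)/(1-t)$.

For $T_2$, let $\mu$ be the law of $M$ given $f$, and let $\mu'$ be the law of $M$. Call their divergence $D_2$. Jensen's inequality gives $\E_{\mu'}\bar\xi^{\,t}\le1$. If $N=x\in\mathcal L$ then $T_2\le\rho(x)$, and $\Pr\{N=x\}\le p(x)$. So $\E_{\mu'}T_2\le1+Q(\mathcal L)$.

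By \eqref{eq:tail} with $a=\Gamma$, we have $3Q(\mathcal L)/(1-t)\le(1-t)D(Q\|p)$. Therefore
\begin{equation}\label{eq:up}
\E[\ln T_1T_2\mid f]\le D_1+D_2+(1-t)D(Q\|p).
\end{equation}

For a lower bound, write
\[
\ln T_1T_2=\bigl[t\ln\xi(X)+\ln u(X)\bigr]+\bigl[t\ln\bar\xi-\ln\psi(V)\bigr].
\]
Concavity gives $\ln\xi\ge t\ln\min(\rho,\Gamma)$. Since $\ln u\ge0$, the first bracket is at least $t^2\ln\rho(X)$. Its mean given $f$ is thus at least $t^2D(Q\|p)$.

The second bracket has nonnegative mean given $(V,F)$. To see this, note that the samples are then independent with law $\pi_V$, and that the bracket does not change when $\xi$ is rescaled. Rescale $\xi$ to have mean $1$ under $\pi_V$. It then lies in $[1/\beta,\beta]$; let $v$ be its variance. Second-order Taylor bounds on this interval give
\[
\ln\E\,\xi^t\le-\frac{t(1-t)v}{2\beta^2}\le-\frac{t\beta^2v}{2K}\le t\,\E\ln\bar\xi .
\]

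Together with \eqref{eq:up}, this yields $(t^2-(1-t))D(Q\|p)\le D_1+D_2$. Averaged over $f$, the three divergences become $I(X;F)$, $I(X;F|V)$ and $I(M;F)$.
\end{IEEEproof}

\subsection{Converse for arbitrary codes}

Let $X_i$ be the input of channel 1 in slot $i$, and let $Y_i$ and $Z_i$ be its outputs at the receiver and at Eve. Write $Y=Y^n$, $Z=Z^n$, $B_i=(Y^i,Z^i)$ and $B=B_n$. Let $P$ be everything received on channel 2.

Let $\Omega$ consist of all legitimate erasure patterns and Eve's pattern on channel 1. It is independent of $U$. \emph{Every entropy below is conditioned on $\Omega$.} We use only that $X_i$ is a function of $U$ and the earlier feedback, that $P$ is a function of $U$ and all the feedback, and that
\begin{equation}\label{eq:hyp}
H(W)=nR,\qquad H(P)\le\alpha n,\qquad H(W|Y,P)=o(n),\qquad I(W;Z,P)\le\nu' n+o(n).
\end{equation}
Here $\nu'=0$. Part F will need $\nu'>0$.

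An information term for slot $i$ is an average over $\Omega$. We write $\sumR$ for the sum over $i$ in which the term is multiplied, before averaging, by the indicator that $X_i$ is received. We define $\sumE$ in the same way for erased $X_i$. Two independence rules are used throughout.
\begin{itemize}
\item A term built from $U$, $X_i$ and the past is independent of both erasure indicators of slot $i$.
\item A term that also involves $P$ is still independent of Eve's indicator in slot $i$.
\end{itemize}

\paragraph*{Step 1: reduction to the erased packets}
Put
\[
r=\sumR I(X_i;P|B_{i-1}),\qquad a=\sumE I(X_i;P|B_{i-1}).
\]
In the chain rule for $H(Y|Z,P)$, only packets that are received and that Eve misses contribute. Also $H(B)=(1-\delta\eps)\sum_iH(X_i|B_{i-1})$. Hence
\begin{equation}\label{eq:s1}
n(R-\nu')-o(n)\le H(Y|Z,P)\le\eps\sumR H(X_i|B_{i-1},P)=\gamma H(B)-\eps r .
\end{equation}
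In the same way,
\[
\gamma H(B|W)=\kappa\sum_iH(X_i|W,B_{i-1})\le\eps H(Y|W)\le\eps\bigl[(1-\delta)n-nR+H(W|Y)\bigr].
\]
The chain rule also gives $I(P;B)=r+(1-\eps)a$. Therefore
\[
H(W|Y)-o(n)\le I(P;W|Y)\le I(P;W,B)\le r+(1-\eps)a+H(W|B).
\]
Substitute $H(B)=nR+H(B|W)-H(W|B)$ and the last two displays into \eqref{eq:s1}. Using $\eps\ge\gamma$ and $H(W|Y)\le\alpha n+o(n)$, we get
\begin{equation}\label{eq:basic}
(1+\theta)R\le\kappa+\theta\alpha+\gamma(1-\eps)\,a/n+\nu'+o(1).
\end{equation}
It remains to bound $a$.

\paragraph*{Step 2: exposure levels}
Choose $\eta'$ with $(1+\eta')^j=1+\eta$, and let $K$ be given by Lemma~\ref{lem:aci} for $\eta'$. For each value of $\Omega$ we build variables $V^1_i,\dots,V^j_i$, each of which determines the next, with $V^j_i$ determining $B_i$. Informally, $V^l_i$ adds to $B_i$ whatever has been sent in vain at least $l$ times.

All the $V^l_0$ are constant. In slot $i$, put $M^1_i=X_i$. For $2\le l\le j$, generate $M^l_i$ by applying Lemma~\ref{lem:aci} to the pair $(X_i,V^{l-1}_{i-1})$, conditionally on the value of $V^l_{i-1}$. Use independent randomness each time. Call slot $i$ \emph{lost} if both the receiver and Eve miss $X_i$, and set
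\[
V^l_i=\begin{cases}(V^l_{i-1},M^l_i,\dots,M^j_i)&\text{if slot $i$ is lost},\\ (V^l_{i-1},X_i)&\text{otherwise.}\end{cases}
\]
This preserves the nesting. The $M^l_i$ are defined without reference to the erasures in slot $i$ or later, so the independence rules apply to them too.

\paragraph*{Step 3: the first $j$ levels are paid for by $H(P)$}
Let $a_0=0$ and $a_l=\sumE I(X_i;P|V^l_{i-1})$. By Lemma~\ref{lem:aci}(b), and trivially for $l=1$,
\[
\sumE I(M^l_i;P|V^l_{i-1})\ge\frac{a_l}{1+\eta'}-a_{l-1}.
\]
Expand $I(P;V^l_n)$ by the chain rule and keep only the erased slots. Such a slot is lost with probability $\eps$. Hence
\[
\alpha n\ge I(P;V^l_n)\ge(1-\eps)a_l+\eps\Bigl(\frac{a_l}{1+\eta'}-a_{l-1}\Bigr)\ge\frac{a_l}{1+\eta'}-\eps a_{l-1}.
\]
By induction on $l$,
\begin{equation}\label{eq:aj}
(1-\eps)\,a_j\le(1+\eta)(1-\eps^j)\,\alpha n .
\end{equation}

\paragraph*{Step 4: little information reaches level $j$}
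Let $b_l=\sum_iI(X_i;V^l_{i-1}|B_{i-1})$. We have $I(X_i;P|B_{i-1})\le I(X_i;P|V^j_{i-1})+I(X_i;V^j_{i-1}|B_{i-1})$, so
\begin{equation}\label{eq:ab}
a\le a_j+\delta b_j .
\end{equation}

Consider the potential $I(U;V^l_i|B_i)$. It starts at $0$ and is never negative. In a slot that is not lost, it decreases by $I(X_i;V^l_{i-1}|B_{i-1})$, because $X_i$ is a function of $U$. In a lost slot, it increases by $I(U;M^l_i,\dots,M^j_i|V^l_{i-1})$.

For $l=1$ this increase is at most $1$, since all the $M^h_i$ are generated from $(X_i,V^1_{i-1})$. For $2\le l\le h\le j$,
\begin{align*}
I(U;M^h_i|V^l_{i-1},M^l_i,\dots,M^{h-1}_i)
&\le H(M^h_i|V^h_{i-1})-H(M^h_i|X_i,V^{h-1}_{i-1})\\
&\le\Lambda\,I(X_i;V^{h-1}_{i-1}|V^h_{i-1})+2\delta^j,
\end{align*}
where $\Lambda=K+6\ln(|\X|/\delta^j)$. The second line is Lemma~\ref{lem:aci}(a) with $\tau=\delta^j$; the factor $2$ covers the change from nats to packets. Summing over $h$, the increase is at most $\Lambda I(X_i;V^{l-1}_{i-1}|B_{i-1})+2j\delta^j$.

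The total expected decrease cannot exceed the total expected increase. A slot is lost with probability $\delta\eps$, and $\delta\eps/(1-\delta\eps)\le2\delta$. Hence
\[
b_1\le2\delta n,\qquad b_l\le2\delta\,(\Lambda b_{l-1}+2j\delta^jn)\quad(2\le l\le j).
\]
It follows that $b_j\le c\,\delta^j\ln^{j-1}(1/\delta)\,n$, with $c=c(j,\eta,|\X|)$. Combining this with \eqref{eq:basic}--\eqref{eq:ab} gives
\begin{equation}\label{eq:final}
(1+\theta)R\le\kappa+\theta\alpha+(1+\eta)\gamma(1-\eps^j)\alpha+c\,\delta^{j+1}\ln^{j-1}(1/\delta)+\nu' .
\end{equation}
With Corollary~\ref{cor:two}, this proves \eqref{eq:sandwich}.

\paragraph*{Step 5: the limit}
Let $\alpha=\delta^x$ with $j<x<j+1$, and let $\delta\to0$. Then $\theta\to0$, $\gamma\to\eps$, and $\delta^{j+1}\ln^{j-1}(1/\delta)=o(\alpha)$. So the upper bound gives $\limsup(C-C_0)/\alpha\le(1+\eta)\eps(1-\eps^j)$ for every $\eta>0$.

Both $R_j$ and $R_{j+1}$ tend to $\eps$, so eventually $\alpha\in[\alpha_{j+1},\alpha_j]$. Then
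\[
C\ge\ell_j(\alpha)\ge C_0+\frac{\eps(1-\eps^j)\,\alpha}{1+\theta}.
\]
This proves \eqref{eq:floor}. Note that this step used nothing about $C$ except \eqref{eq:sandwich} for $0<\alpha\le\alpha_1$. \hfill$\blacksquare$

\subsection{Proof for arbitrary networks}

\paragraph*{The embedding}
Take two distinct $s$--$d$ paths. Let $u$ be the node at which they first take different edges. Let $v$ be the next node of the second path that lies on the first. By acyclicity, $v$ comes after $u$ on the first path too. We thus have a subgraph consisting of an $s$--$u$ path, two internally disjoint $u$--$v$ branches, and a $v$--$d$ path.

Call the first edges of the two branches channels 1 and 2. Call the other edges of the subgraph \emph{helper} edges. For small $\nu>0$, assign the following parameters $(\delta_g,\eps_g)$, all in the open cube:
\[
\text{channel 1: }(\delta,\eps),\qquad\text{channel 2: }(1-\alpha,\nu),\qquad
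\text{helpers: }(\nu,1-\nu),\qquad\text{all other edges: }(1-\nu,1-\nu).
\]
Fix $\eps=1/2$ and let $\bar C(\delta,\alpha)=\limsup_{\nu\to0}C_{SM}$. We show that $\bar C$ satisfies both bounds of \eqref{eq:sandwich} for $0<\alpha\le\alpha_1$.

\paragraph*{Upper bound}
Let $\mathcal T$ be the set of nodes of the subgraph that come after $u$. Let $P$ be everything received on the edges entering $\mathcal T$, other than channel 1. The relays are deterministic, so $Y$, $P$ and the feedback determine Bob's view. Also $H(P)\le(\alpha+|\mathcal E|\nu)n$.

Since $k\ge2$, Eve may tap channels 1 and 2. She then knows all of $P$ except for an expected number of at most $|\mathcal E|\nu n$ packets. So \eqref{eq:hyp} holds with $\alpha+|\mathcal E|\nu$ in place of $\alpha$, and with $\nu'=|\mathcal E|\nu$. Now let $\nu\to0$ in \eqref{eq:final}.

\paragraph*{Lower bound}
Take the solution from Part C. Every encrypted packet uses channel 1 at least once, so $R+k_1\le1$, and we may take $k_2=0$. Scale all rates by $1-2\nu$. The source sends each batch, together with its random packets, to $u$. Node $u$ runs the scheme of Part A. The branches forward what they receive to $v$, which decodes and sends the batch on to $d$. Each helper edge has load at most $1-2\nu$, so ARQ delivers its traffic with one block of delay, except with exponentially small probability.

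Let Eve tap every edge. Outside an event of exponentially small probability, two things hold for each batch. First, channels 1 and 2 reveal nothing about it, by Part A. Second, Eve hears at most $h=\lceil2|\mathcal E|\nu n\rceil$ of its packets on helper edges. The linear combinations of the batch that she can compute then form a space of dimension at most $h$.

We remove this leakage by coset coding \cite{ow}. The source fills $2h$ positions of the batch with uniform packets, and multiplies the batch by a uniformly random invertible matrix. The combinations that give the true message now form a uniformly random subspace of codimension $2h$. It meets Eve's space nontrivially with probability at most $q^{h}q^{-2h}$. When the intersection is trivial, her view is independent of the message. We fix the matrix by averaging. The rate lost is $O(\nu)$, so $\bar C\ge R^*(\alpha)$.

\paragraph*{Non-definability}
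Suppose that $C_{SM}$ is definable in an o-minimal structure. An upper limit is a first-order construction, so $\bar C$ is definable too. So are
\[
\varphi(\delta,\alpha)=\frac12-\frac{\bar C(\delta,\alpha)-C_0}{\alpha},\qquad
D=\Bigl\{(\delta,\alpha)\in(0,1)^2:\ \varphi(\delta,\alpha\sqrt\delta)<\tfrac34\,\varphi(\delta,\alpha)\Bigr\}.
\]
By Step 5 of Part E, $\varphi(\delta,\delta^x)\to2^{-\lfloor x\rfloor-1}$ as $\delta\to0$, for every non-integer $x>1$. Hence, for each integer $j\ge1$ and all sufficiently small $\delta$,
\[
(\delta,\delta^{j+1/4})\notin D,\qquad(\delta,\delta^{j+3/4})\in D .
\]
Given any $J$, choose $\delta$ so small that this holds for $j=1,\dots,J$. The section of $D$ at this $\delta$ has at least $J$ connected components. This contradicts the uniform bound quoted in Section~\ref{sec:model}, and proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\end{document}
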